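# A Sharp Oscillation Exponent for the Wang–Guo Iterative Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Wang and Guo for an infinite family of equilibrium problems contains an operator-valued relaxation $\delta_nB$, where $\{\delta_n\}$ is assumed to have bounded variation. We study how far this assumption can be weakened. Let the viscosity weights be of order $n^{-s}$ with $0<s\le1$, and let the weights of the $W$-mappings have bounded variation. Consider sequences $\{\delta_n\}$ whose increments are $O(n^{-p})$, $0<p<1$, and attain this order on average. If $p>s/4$, an alternating sequence of this kind gives strong convergence for all data. If $p<s/4$, *every* sequence of this kind gives unbounded iterates for some $B$ and a single nonexpansive mapping on $\ell^2$. As an application, we obtain a fourth-power summability condition for the Mann iteration with operator weights and show that the power four is optimal.

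## 1. Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ is its fixed-point set. A contraction is a $\kappa$-Lipschitz mapping with $\kappa<1$. A bounded self-adjoint operator $A$ is strongly positive with coefficient $\bar\gamma>0$ if $A\ge\bar\gamma I$.

In 2003, Xu [1] used such operators to minimize quadratic functions over fixed-point sets. Marino and Xu [2] added a contraction $f$. They proved that, under suitable control conditions, the scheme
$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n$$
converges strongly to the solution $x^*\in\Omega=\operatorname{Fix}(T)$ of
$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0,\qquad x\in\Omega.\tag{1.1}$$

For nonexpansive $T_1,\dots,T_l$, the $W$-mappings are defined by
$$U_{n,0}=I,\qquad U_{n,j}=\lambda_{n,j}T_jU_{n,j-1}+(1-\lambda_{n,j})I,\qquad W_n=U_{n,l}.$$
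In 2008, Colao et al. [3] combined these mappings with one equilibrium problem and a scalar relaxation. Wang and Guo [4] allowed infinitely many equilibrium problems, with resolvents $T_{r_i}$, and made the relaxation operator-valued:
$$\begin{aligned}z_n&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_{r_i}(I-r_iA_i)x_n,\\ x_{n+1}&=\epsilon_n\gamma f(x_n)+\delta_nBx_n+(I-\delta_nB-\epsilon_nA)W_nz_n.\end{aligned}\tag{1.2}$$
They assume $\sum|\delta_{n+1}-\delta_n|<\infty$, and their proof also uses $\delta_n\to0$. They further require the coefficient of $B$ to exceed $2\|B\|+\|B\|^2$. This cannot hold, since the coefficient is at most $\|B\|$, and we discard it.

The factor $I-\delta_nB$ acts as a variable metric. The general theory of Combettes and Vũ [5], and its versions for averaged mappings [6, 7], impose a one-sided summability condition on the changes of metric. Simões et al. [7] list the relaxation of their assumptions on the operator weights as a direction for further work. Alternatively, one may treat $\delta_nB(x_n-W_nz_n)$ as a relative error, as in the square-summable criterion of Han and He [8]. This costs order $\delta_n^2$ per step, which must be offset by $\epsilon_n$.

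We say that $\{\delta_n\}$ *oscillates with exponent* $p\in(0,1)$ if
$$|\delta_{n+1}-\delta_n|=O(n^{-p}),\qquad\limsup_{N\to\infty}N^{p-1}\sum_{n<N}|\delta_{n+1}-\delta_n|>0.\tag{1.3}$$
For $\epsilon_n\asymp n^{-s}$, the relative-error estimate suggests the threshold $p=s/2$. In this paper, we prove that the threshold is $p=s/4$ when the weights $\lambda_{n,j}$ have bounded variation. Above it, an alternating sequence works for all data. Below it, no sequence satisfying (1.3) does, whether it is periodic, aperiodic, or a realization of a random sequence. The counterexample is infinite-dimensional and is built from the given sequence.

The convergence proof uses a summation-by-parts corrector, as in classical averaging. Chow et al. [9] use a related comparison between a coordinate cycle and a full step. The counterexample is a slow rotation coupled to coordinates that record recent values of $\delta_n$ and predict the next ones. The counting argument for prediction is a standard entropy idea (compare [10]), and linear filters followed by a nonlinear readout appear in Boyd and Chua [11].

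## 2. Preliminaries

A mapping $F$ is $\beta$-inverse-strongly monotone ($\beta$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2\qquad\text{for all }x,y.$$
A mapping is $\alpha$-averaged, $0<\alpha<1$, if it equals $(1-\alpha)I+\alpha T$ with $T$ nonexpansive.

Let $C\subset H$ be nonempty, closed and convex. We use bifunctions $G:C\times C\to\mathbb R$ satisfying the conditions (A1)–(A4) of [4]. That is, $G$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The resolvent $T_rx$ is the unique $z\in C$ such that $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. It is $1/2$-averaged [12]. By its definition,
$$\operatorname{Fix}(T_r(I-rF))=\operatorname{EP}(G,F):=\{z\in C:G(z,y)+\langle Fz,y-z\rangle\ge0\ \text{for all }y\in C\}.$$

The letter $M$ denotes a positive constant that may change from line to line. It does not depend on $n$, $N$, or the small parameters $\tau$ and $\theta$ below.

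**Lemma 2.1** (see [13], [14], and [4, Lemma 2.7]).

1. $T$ is nonexpansive if and only if $I-T$ is $1/2$-ism. It is $\alpha$-averaged if and only if $I-T$ is $1/(2\alpha)$-ism.
2. A composition of two averaged mappings is averaged, with a constant depending only on their constants.
3. Suppose the constituent mappings have a common fixed point. Then the common fixed points are exactly the fixed points of each of the following: such a composition, a countable convex combination of nonexpansive mappings with positive weights, and a $W$-mapping with weights in $(0,1)$.
4. If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.

**Lemma 2.2** (see [4, Lemma 2.2]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+b_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\sum|b_n|<\infty$. Then $a_n\to0$.*

The next estimate produces the fourth power.

**Lemma 2.3.** *Let $F_n:H\to H$ be $\beta$-ism with $F_nx^*=0$. Let $P_n$ be self-adjoint with $\nu I\le P_n\le(2\beta-\nu)I$, where $\nu>0$, and let $E_n$ be bounded linear operators. Suppose that*
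$$\|F_{n+1}x-F_nx\|\le\omega_n\|x-x^*\|\quad(x\in H),\qquad\|P_{n+1}-P_n\|\le\omega_n,$$
*and that the nonnegative numbers $\omega_n$, $\epsilon_n$ and $d_n=\|E_n\|+\|E_{n+1}\|$ tend to zero. Let*
$$x_{n+1}=x_n-(P_n+E_n-E_{n+1})g_n-\epsilon_nv_n,\qquad g_n=F_nx_n,\tag{2.1}$$
*where $\|v_n\|=O(X_n)$ and $X_n=1+\|x_n-x^*\|$. Put $Q_n=P_n^{-1}$, $h_n=\langle P_ng_n,g_n\rangle^{1/2}$ and*
$$\Phi_n=\langle Q_n(x_n-x^*),x_n-x^*-2E_ng_n\rangle+\tau X_nh_n.$$
*Then, for each sufficiently small $\tau>0$ and all large $n$,*
$$\Phi_{n+1}\le\Phi_n-\frac\nu2\|g_n\|^2-2\epsilon_n\langle Q_n(x_n-x^*),v_n\rangle+M\Big(\tau\epsilon_n+\frac{d_n^4}{\tau^2}+\omega_n\Big)X_n^2.\tag{2.2}$$

*Proof.* Assume $x^*=0$. Set
$$x'=x_{n+1}+\epsilon_nv_n,\qquad g'=F_nx',\qquad e=g'-g_n,\qquad h'=\langle P_ng',g'\rangle^{1/2}.$$
Then $X_{n+1}\le MX_n$, and both $\|g_{n+1}-g'\|$ and $h_{n+1}-h'$ are at most $M(\epsilon_n+\omega_n)X_n$. Since $F_n$ is $\beta$-ism,
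$$2\beta\|e\|^2\le-2\langle e,P_ng_n\rangle+2d_n\|e\|\|g_n\|.$$
Hence $h'^2-h_n^2\le-\nu\|e\|^2+2d_n\|e\|\|g_n\|$. If $g_n\ne0$, it follows that
$$h'-h_n\le\frac{h'^2-h_n^2}{2h_n}\le Md_n\|e\|-\frac{\nu\|e\|^2}{2h_n}.$$
Add $Kd_n\|e\|$, where $K\ge1$, and maximize over $\|e\|$. This gives
$$h_{n+1}-h_n+Kd_n\|e\|\le MK^2d_n^2\|g_n\|+M(\epsilon_n+\omega_n)X_n,\tag{2.3}$$
with $M$ independent of $K$. The same bound holds if $g_n=0$, since then $e=0$.

Write $\Theta_n=\Phi_n-\tau X_nh_n$ and $\Delta=x_{n+1}-x_n$. Replacing $Q_{n+1}$ by $Q_n$ in $\Theta_{n+1}$ costs at most $M\omega_nX_n^2$. After this replacement, (2.1) shows that $\Theta_{n+1}-\Theta_n$ equals
$$-2\langle x_n,g_n\rangle-2\epsilon_n\langle Q_nx_n,v_n\rangle+\langle Q_n\Delta,\Delta-2E_{n+1}g_n\rangle-2\langle Q_nx_{n+1},E_{n+1}(g_{n+1}-g_n)\rangle.$$
We have $\|\Delta+P_ng_n\|\le d_n\|g_n\|+M\epsilon_nX_n$ and $h_n^2-2\langle x_n,g_n\rangle\le-\nu\|g_n\|^2$. Therefore, for a constant $M_1\ge1$,
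$$\begin{aligned}\Theta_{n+1}-\Theta_n\le{}&-(\nu-Md_n)\|g_n\|^2-2\epsilon_n\langle Q_nx_n,v_n\rangle+M_1d_nX_n\|e\|\\&+M\epsilon_nX_n\|g_n\|+M(\epsilon_n^2+d_n\epsilon_n+\omega_n)X_n^2.\end{aligned}\tag{2.4}$$
Also,
$$(X_{n+1}-X_n)h_{n+1}\le M\|g_n\|^2+M(\epsilon_n+\omega_n)^2X_n^2.\tag{2.5}$$
Add to (2.4) the inequality (2.3) with $K=M_1/\tau$, multiplied by $\tau X_n$, and (2.5) multiplied by $\tau$. The terms containing $\|e\|$ cancel. Moreover,
$$M(\tau^{-1}d_n^2+\epsilon_n)X_n\|g_n\|\le\frac\nu4\|g_n\|^2+M(\tau^{-2}d_n^4+\epsilon_n^2)X_n^2.$$
Thus (2.2) holds when $\tau$ is small and $d_n,\epsilon_n\le\tau$. ∎

The remaining lemmas serve the lower bound.

**Lemma 2.4.** *Let $m_1,m_2,\dots$ be integers, let $k,J,N$ be positive integers, and put $\ell=kJ$. There is a function $\phi:\mathbb Z^\ell\to\mathbb Z^k$ such that*
$$\phi(m_{n-\ell},\dots,m_{n-1})=(m_n,\dots,m_{n+k-1})\tag{2.6}$$
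*for all but at most $(N\log N)/J$ indices $n\in(\ell,N]$.*

*Proof.* For $n\le N$, let $c_j(n)$ count the $n'\le N$ for which the words of length $jk$ starting at $n$ and $n'$ agree. Then $N=c_0(n)\ge\dots\ge c_J(n)\ge1$. Since $1-t\le-\log t$, some $j<J$ satisfies
$$\sum_{n\le N}\Big(1-\frac{c_{j+1}(n)}{c_j(n)}\Big)\le\frac{N\log N}J.$$
Let $\phi$ read its last $jk$ arguments and return their most frequent continuation. If a word occurs $c$ times and its continuations occur $c^{(1)},c^{(2)},\dots$ times, it causes at most $c-\max_ic^{(i)}\le c-\sum_i(c^{(i)})^2/c$ errors. The last expression is its contribution to the displayed sum. ∎

**Lemma 2.5.** *Given $K_0\ge1$ and $\rho'\in(0,1)$, there are $\rho_1,\dots,\rho_D\in(0,\rho')$ and $c_0>0$ such that*
$$\max_{1\le i\le D}\Big|\sum_{j\ge0}a_j(1-\rho_i\pi)^j\Big|\ge c_0$$
*whenever $\pi\in[1/2,1]$ and the real numbers $a_j$ satisfy $|a_0|\ge1$ and $|a_j|\le K_0(j+1)$.*

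*Proof.* The pairs $(\pi,\{a_j\})$ form a compact set in the product topology. For each $\rho\in(0,\rho')$, the sum $\sum a_j(1-\rho\pi)^j$ is continuous on this set. At every pair it is nonzero for some $\rho$, because a nonzero analytic function cannot vanish on an interval. By compactness, finitely many values of $\rho$ suffice, and the resulting maximum has a positive minimum. ∎

Fix $0<c<b$. Regard $V=\mathbb C\times\mathbb C^{D+1}$ as a real Hilbert space, with imaginary unit $\mathbf i$. Number the coordinates of the second factor $0,\dots,D$, let $\mathbf e=(1,0,\dots,0)$, and define
$$B_0(\zeta,\xi)=b(\zeta,\xi)+c(\xi_0,\zeta\mathbf e).$$
This operator is self-adjoint, with eigenvalues in $\{b-c,b,b+c\}$. For $\delta_n\in[0,1/(2b)]$, put
$$\pi_n=1-b\delta_n\in[1/2,1],\qquad t_n=c\delta_n/\pi_n\in[0,1].\tag{2.7}$$

**Lemma 2.6.** *Let $L$ be a diagonal matrix with diagonal entries in $[\rho_*,\rho]\subset(0,1]$. Let $\Psi:\mathbb C^{D+1}\to\mathbb C^{D+1}$ be $(\rho_*/2)$-Lipschitz with $\|\Psi(0)\|\le1$. Put $K=L-\Psi$ and*
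$$u_1=0,\qquad u_{n+1}=u_n+\pi_n(t_n\mathbf e-Ku_n),\qquad w_n=\operatorname{Im}(u_n)_0.\tag{2.8}$$
*Suppose that $\Gamma=\sum_{n\le N}t_n(w_{n+1}-w_n)>0$. Then there is a positively homogeneous $(18\rho)^{-1}$-ism mapping $F:V\to V$ for which the orbit*
$$x_1=(1,0),\qquad x_{n+1}=x_n-(I-\delta_nB_0)Fx_n$$
*satisfies $\log\|x_{N+1}\|\ge c_*\Gamma^2/N$. The constant $c_*>0$ depends only on $\rho_*$.*

*Proof.* The mapping $I-\pi_nK$ is $(1-\rho_*/4)$-Lipschitz, so $\|u_n\|\le8/\rho_*$. Let $P$ be the projection onto the ball of radius $R=9/\rho_*$ centered at zero. Define
$$\widehat\Psi(a,\xi)=a\Psi(P(\xi/a))\quad(a\in\mathbb C\setminus\{0\}),\qquad\widehat\Psi(0,\xi)=0.$$
For $0<|a'|\le|a|$, we have
$$|a'|\,\|P(\xi/a)-P(\xi/a')\|\le R|a-a'|.$$
If $\|\xi\|\le R|a|$, this follows from the nonexpansiveness of $P$. Otherwise both projections lie on the sphere, and it follows from $|a'|\,\big|a/|a|-a'/|a'|\big|\le|a-a'|$. Since $\|\Psi\circ P\|\le11/2$, the mapping $\widehat\Psi$ is $10$-Lipschitz in $a$. It is $(\rho_*/2)$-Lipschitz in $\xi$.

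For $0<\theta\le\rho_*/120$, set
$$F(\zeta,\xi)=\Big((\mathbf i\theta+120\theta^2/\rho_*)\zeta,\ L\xi-\widehat\Psi(\mathbf i\theta\zeta,\xi)\Big).$$
This mapping is positively homogeneous. For $x=(\zeta,\xi)$ and $x'=(\zeta',\xi')$, write $z=\theta|\zeta-\zeta'|$ and $r=\langle L(\xi-\xi'),\xi-\xi'\rangle^{1/2}$. Then
$$\langle Fx-Fx',x-x'\rangle\ge\frac{120z^2}{\rho_*}+\frac{r^2}2-\frac{10zr}{\sqrt{\rho_*}}\ge\frac{20z^2}{\rho_*}+\frac{r^2}4,$$
$$\|Fx-Fx'\|^2\le2z^2+\big(\tfrac32\sqrt\rho\,r+10z\big)^2\le202z^2+\tfrac92\rho r^2.$$
Hence $F$ is $(18\rho)^{-1}$-ism.

Write $x_n=(\zeta_n,\mathbf i\theta\zeta_nv_n)$. While $\zeta_n\ne0$ and $\|v_n\|\le R$, substitution gives
$$\zeta_{n+1}/\zeta_n=1+\mathbf i\theta\pi_n\big(t_n(Kv_n)_0-1\big)+O(\theta^2),$$
$$v_{n+1}=v_n+\pi_n(t_n\mathbf e-Kv_n)+O(\theta).$$
All constants depend only on $\rho_*$. For small $\theta$, the contraction property and induction give $\zeta_n\neq0$ and $\|v_n-u_n\|\le M\theta\le1$ for every $n$. Since $w_{n+1}-w_n=-\pi_n\operatorname{Im}(Ku_n)_0$, summing logarithms yields
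$$\log|\zeta_{N+1}|\ge\theta\Gamma-MN\theta^2.$$
Take $\theta=\Gamma/(2M'N)$ with $M'\ge M$. Because $\Gamma\le2RN$, this value is small enough for an $M'$ depending only on $\rho_*$. The conclusion holds with $c_*=1/(4M')$. ∎

## 3. Main Results

We impose the following hypotheses on the data of (1.2).

- **(H1)** $f$ is a contraction with constant $\kappa$, and $A,B$ are strongly positive. The coefficient $\bar\gamma$ of $A$ and the number $\gamma>0$ satisfy $\mu:=\bar\gamma-\gamma\kappa>0$.
- **(H2)** Each $G_i$ satisfies (A1)–(A4) and has resolvent $T_{r_i}$. Each $A_i:H\to H$ is $k_i$-ism with $0<r_i<2k_i$, and $1=\alpha_0>\alpha_1>\dots>0$.
- **(H3)** $T_1,\dots,T_l$ are nonexpansive and $\Omega=\bigcap_j\operatorname{Fix}(T_j)\cap\bigcap_i\operatorname{EP}(G_i,A_i)\ne\emptyset$. The weights $\lambda_{n,j}$ lie in a compact subinterval of $(0,1)$, and $\sum_n|\lambda_{n+1,j}-\lambda_{n,j}|<\infty$ for each $j$.

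**Theorem 3.1.** *Assume (H1)–(H3). Let $\{\epsilon_n\}\subset(0,1)$ satisfy $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$. Suppose that $\delta_n=\bar\delta_n+e_{n+1}-e_n$, where*
$$\bar\delta_n\to0,\qquad\sum|\bar\delta_{n+1}-\bar\delta_n|<\infty,\qquad|e_n|+|e_{n+1}|=o(\epsilon_n^{1/4}).\tag{3.1}$$
*Then, for every $x_1$, the sequence (1.2) converges strongly to the solution $x^*\in\Omega$ of (1.1).*

*Proof.* We divide the proof into three steps.

*Step 1. Lemma 2.3 applies.*

Write $z_n=Z_nx_n$ and $S_n=W_nZ_n$. Each $Z_n$ is a convex combination of nonexpansive mappings that gives the fixed weight $1-\alpha_1$ to the averaged mapping $T_{r_1}(I-r_1A_1)$. Thus the $Z_n$ are averaged with a common constant, as are the $W_n$. By Lemma 2.1, the mappings $F_n=I-S_n$ are $\beta$-ism with a common $\beta>1/2$.

The definitions give $F_nx^*=0$ and
$$\|S_{n+1}x-S_nx\|\le2\Big(\alpha_n-\alpha_{n+1}+\sum_j|\lambda_{n+1,j}-\lambda_{n,j}|\Big)\|x-x^*\|.$$
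Hence $S_n$ converges uniformly on bounded sets to a nonexpansive mapping $S$. Lemma 2.1 gives $\operatorname{Fix}(S)=\Omega$.

Now (1.2) is (2.1) with
$$P_n=I-\bar\delta_nB,\qquad E_n=e_nB,\qquad v_n=(A-\gamma f)x_n-Ag_n.$$
Since $P_n\to I$, Lemma 2.3 applies from some index on, with $\sum\omega_n<\infty$.

Put $L_n=-\langle(A-\gamma f)x^*,x_n-x^*\rangle$. Strong monotonicity of $A-\gamma f$ gives
$$\langle x_n-x^*,v_n\rangle\ge\mu\|x_n-x^*\|^2-L_n-MX_n\|g_n\|.$$
For small $\tau$ and large $n$, we have $\|Q_n-I\|\le\tau$, $d_n^4\le\tau^3\epsilon_n$, and
$$\big|\Phi_n-\|x_n-x^*\|^2\big|\le M\tau X_n^2.\tag{3.2}$$
Therefore (2.2) and Young's inequality imply
$$\Phi_{n+1}\le(1-2\mu\epsilon_n)\Phi_n+2\epsilon_nL_n-\frac\nu4\|g_n\|^2+M(\tau\epsilon_n+\omega_n)X_n^2.\tag{3.3}$$

*Step 2. The sequence $\{x_n\}$ is bounded.*

Fix a sufficiently small $\tau$. For large $n$, the numbers $a_n=1+\Phi_n$ satisfy $a_n\ge X_n^2/4$ and $2L_n\le\mu a_n/2+M$. By (3.3),
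$$a_{n+1}\le(1-\mu\epsilon_n+M\omega_n)a_n+M\epsilon_n.$$
Thus $\max\{a_n,M/\mu\}$ grows by a factor of at most $1+M\omega_n$ at step $n$, and so it is bounded.

*Step 3. $x_n\to x^*$.*

For each $\tau>0$ there is $K_\tau$ such that $L_n\le\tau+K_\tau\|g_n\|$ for all large $n$. Otherwise, some weakly convergent subsequence would satisfy $L_n>\tau$ and $g_n\to0$. Its limit would lie in $\operatorname{Fix}(S)=\Omega$, contradicting (1.1).

Consequently $2\epsilon_nL_n-\nu\|g_n\|^2/4\le3\tau\epsilon_n$ for large $n$, and (3.3) becomes
$$\Phi_{n+1}\le(1-2\mu\epsilon_n)\Phi_n+M\tau\epsilon_n+M\omega_n.$$
Apply Lemma 2.2 to the positive part of $\Phi_n-M\tau/(2\mu)$. With (3.2), this gives $\limsup\|x_n-x^*\|^2\le M\tau$. Now let $\tau\to0$. ∎

For example, the sequence
$$\delta_n=\tfrac14\big(2+(-1)^n\big)n^{-p}\tag{3.4}$$
oscillates with exponent $p$. It has the decomposition in Theorem 3.1 with $\bar\delta_n=n^{-p}/2$ and $e_n=-\frac14\sum_{j\ge n}(-1)^jj^{-p}=O(n^{-p})$. The next theorem shows that no other pattern of oscillation achieves a better exponent.

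**Theorem 3.2.** *Let $0<p<1/4$, $s>4p$, $0<r<1-4p$ and $\lambda\in(0,1)$. Let $\{\delta_n\}\subset[0,1]$ be any sequence satisfying (1.3), and let $\{\epsilon_n\}\subset[0,1)$ satisfy $\epsilon_n=O(n^{-s})$. Let $B$ be any strongly positive operator that is not a multiple of $I$ plus a compact operator, and assume $\limsup\delta_n\|B\|<1/2$.*

*Then there are a nonexpansive $T_1:H\to H$ with $T_10=0$ and a point $x_1$ such that (1.2), with*
$$l=1,\quad\lambda_{n,1}=\lambda,\quad C=H,\quad G_i=0,\quad A_i=0,\quad A=I,\quad f=0,$$
*satisfies $\|x_n\|\ge\exp(n^r)$ for infinitely many $n$.*

*Proof.* We may assume $s<1$. Choose $\eta\in(0,p)$ with $1-4p-5\eta>\max\{r,1-s\}$.

*Step 1. Reduction to Lemma 2.6.*

Put $\delta_n'=\delta_n/(1-\epsilon_n)$. This sequence also satisfies (1.3), because $\delta_n'-\delta_n=O(n^{-s})$. Fix $\rho>0$ with
$$9\rho\le\lambda,\qquad18\rho\sup_n\|I-\delta_n'B\|<1.$$
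If $F$ is positively homogeneous and $(18\rho)^{-1}$-ism, then $T_1=I-F/\lambda$ is nonexpansive. The iterates of (1.2) are $x_n=\tilde x_n\prod_{j<n}(1-\epsilon_j)$, where
$$\tilde x_{n+1}=\tilde x_n-(I-\delta_n'B)F\tilde x_n.\tag{3.5}$$
The product is at least $\exp(-Mn^{1-s})$. It therefore suffices to obtain $\log\|\tilde x_{N+1}\|\ge N^{1-4p-5\eta}$ for infinitely many $N$.

Each step of (3.5) is the identity minus a contraction, and hence a bijection. We may thus change finitely many $\delta_n'$ and adjust the initial point afterwards. From now on we write $\delta_n$ for $\delta_n'$ and assume $\delta_n\|B\|\le1/2$ for all $n$.

The essential spectrum of $B$ contains two distinct points $b\pm2c$, with $b>2c>0$. In each closed subspace of finite codimension, $\langle Bv,v\rangle$ therefore takes every value in $[b-c,b+c]$ on the unit sphere. Choose unit vectors $v_j$ successively, orthogonal to all earlier $v_i$ and $Bv_i$, so that $\langle Bv_j,v_j\rangle$ runs periodically through $b-c,b,b+c$. The compression of $B$ to their closed span is diagonal. For any $D$, we obtain orthogonal copies $V_1,V_2,\dots$ of $V$ such that the compression of $B$ to $\bigoplus V_N$ is $\bigoplus B_0$.

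Use the notation (2.7) and put $\Delta_n=t_{n+1}-t_n$. Since $t_n$ is a bi-Lipschitz function of $\delta_n$, there are $c_1>0$ and an infinite set $\mathcal N$ such that
$$|\Delta_n|\le Mn^{-p},\qquad\sum_{n<N}|\Delta_n|\ge c_1N^{1-p}\quad(N\in\mathcal N).$$
For every large $N\in\mathcal N$ we shall construct data for Lemma 2.6 satisfying
$$\Gamma\ge c_2N^{1-2p-2\eta},\tag{3.6}$$
with $D$, $\rho_*$ and $c_2>0$ independent of $N$. The lemma then supplies mappings $F_N$ on $V_N$. Set $F=\sum_NF_N\Pi_N$, where $\Pi_N$ is the orthogonal projection onto $V_N$, and give $\tilde x_1$ the component $(1/N,0)$ in $V_N$. These components evolve independently, so
$$\log\|\tilde x_{N+1}\|\ge c_*c_2^2N^{1-4p-4\eta}-\log N.$$
This is sufficient. It remains to prove (3.6).

*Step 2. Encoding the sequence by integers.*

Define $y_1=0$ and
$$y_{n+1}=y_n+\pi_n(t_n-\rho y_n),\qquad q_n=\Delta_n+(1-\rho\pi_{n+1})q_{n+1},\tag{3.7}$$
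where $\{q_n\}$ is the bounded solution of the second recursion. Then $0\le y_n\le1/\rho$, and
$$t_{n+1}-\rho y_{n+1}=(1-\rho\pi_n)(t_n-\rho y_n)+\Delta_n.$$
Summing geometric series, and using $|\Delta_n|\le|q_n|+|q_{n+1}|$, we get
$$|q_n|+|t_n-\rho y_n|+|y_{n+1}-y_n|\le Mn^{-p},\qquad\sum_{n\le N}|q_n|\ge\frac{c_1}2N^{1-p}.\tag{3.8}$$

Let $\tau\in(0,1/4)$ be a constant, specified in Step 5. Choose $k\ge3$ with $(1-\rho/2)^{k-2}\le\tau^{1+p}$, and set
$$d=N^{-p},\quad h=\tau d,\quad J=\lceil\tau^{-1}\log N\rceil,\quad\ell=kJ,\quad\ell'=\lceil\log^2N\rceil,\quad\iota=\tau/\ell'.$$
For large $N$ we have $\ell\le\ell'\le\tau N/2$.

By averaging, there is $\vartheta\in[0,1)$ such that the fractional part of $y_n/h+\vartheta$ exceeds $1-\iota$ for at most $\iota N$ indices $n\le N$. Put $m_n=\lfloor y_n/h+\vartheta\rfloor$. Define $\chi(y)=h\lfloor y/h+\vartheta\rfloor$ when the fractional part of $y/h+\vartheta$ is at most $1-\iota$, and interpolate linearly elsewhere. Then $\chi$ is $(1/\iota)$-Lipschitz and $|\chi(y)-y|\le h$.

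Call $n\in(\tau N,N]$ *good* if (2.6) holds at $n$ and $\chi(y_{n-j})=hm_{n-j}$ for $1\le j\le\ell'$. By Lemma 2.4, at most $3\tau N$ indices $n\le N$ are not good. We call $(m_{n-\ell},\dots,m_{n-1})$ the *history* of $n$.

*Step 3. Good indices $n,n'$ with the same history satisfy $|q_n-q_{n'}|\le M\tau d$.*

By (2.6), $|y_{n+j}-y_{n'+j}|\le h$ for $0\le j<k$. The first recursion in (3.7) gives
$$\delta_n=\frac{y_{n+1}-(1-\rho)y_n}{c+\rho by_n}.$$
Hence the values of $\delta$, $t$ and $\pi$ at $n+j$ and $n'+j$ differ by at most $Mh$ for $0\le j\le k-2$. Iterating the second recursion $k-2$ times yields
$$|q_n-q_{n'}|\le Mh+M(1-\rho/2)^{k-2}(\tau N)^{-p}\le M\tau d.$$

*Step 4. Finitely many linear recursions separate different histories.*

In this step, implied constants may depend on $\tau$ but not on $N$. Let $n,n'$ be good indices with different histories, and suppose first that $|y_n-y_{n'}|\le d$. Put $a_j=m_{n-1-j}-m_{n'-1-j}$ for $0\le j<\ell'$, and $a_j=0$ for $j\ge\ell'$.

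By (3.8), there is $K_0\ge1$, independent of $N,n,n'$, that bounds $|a_0|$ and $|a_{j+1}-a_j|$ for $j+1<\ell'$. The first nonzero coefficient $a_{j_0}$ therefore satisfies
$$j_0<\ell,\qquad|a_{j_0}|\ge1,\qquad|a_{j_0+j}|\le K_0(j+1)\quad(j\ge0).$$
Since $\ell=O(\log N)$, we can fix $\rho'\in(0,\rho)$ such that $(1-\rho')^\ell\ge N^{-\eta}$ for all large $N$. Take $\rho_1,\dots,\rho_D$ from Lemma 2.5, let $\rho_*$ be their minimum, and define the bounded sequences
$$Y_{i,1}=0,\qquad Y_{i,j+1}=Y_{i,j}+\rho_i\pi_j\big(\chi(y_j)-Y_{i,j}\big).$$
Unrolling $\ell'$ steps gives, for $v\in\{n,n'\}$,
$$Y_{i,v}-y_n=\sum_{j<\ell'}\rho_i\pi_{v-1-j}\prod_{j'<j}(1-\rho_i\pi_{v-1-j'})\,(hm_{v-1-j}-y_n)+O\big((1-\rho_*/2)^{\ell'}\big).$$
The remainder is $O(d^2)$. By (3.8), both $hm_{v-1-j}-y_n$ and $\pi_{v-1-j}-\pi_n$ are $O(d\ell')$. Replace each $\pi$ by $\pi_n$ and subtract the two formulas. We obtain
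$$Y_{i,n}-Y_{i,n'}=\rho_i\pi_nh\sum_ja_j(1-\rho_i\pi_n)^j+O(d^2\ell'^4).$$
By Lemma 2.5, the main term has modulus at least $\rho_*c_0\tau dN^{-\eta}/2$ for some $i$. It dominates the error because $\eta<p$.

Put $a=\rho_*\iota/(4\sqrt D)$ and $U_n=(y_n,aY_{1,n},\dots,aY_{D,n})$. For large $N$, we conclude that
$$\|U_n-U_{n'}\|\ge dN^{-2\eta}.\tag{3.9}$$
If $|y_n-y_{n'}|>d$, then (3.9) is immediate. Thus (3.9) holds for all good indices with different histories.

*Step 5. Construction of $\Psi$ and proof of (3.6).*

Let $\sigma=\rho_*dN^{-2\eta}/8$. For each history that occurs at a good index, choose one good representative $n'$. At all good $n$ with this history, set $\psi(U_n)=-\sigma\operatorname{sgn}q_{n'}$. By (3.9), $\psi$ is well defined and $(\rho_*/4)$-Lipschitz. McShane's extension, followed by truncation, extends it to $\mathbb R^{D+1}$ with the same Lipschitz constant and with $|\psi|\le\sigma$.

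Set $L=\operatorname{diag}(\rho,\rho_1,\dots,\rho_D)$ and
$$\Psi(u)=\big(\mathbf i\,\psi(\operatorname{Re}u),\ a\rho_1\chi(\operatorname{Re}u_0),\dots,a\rho_D\chi(\operatorname{Re}u_0)\big).$$
This mapping is $(\rho_*/2)$-Lipschitz, and $\|\Psi(0)\|\le1$. The solution of (2.8) is $u_n=U_n+\mathbf iw_n\mathbf e$, where
$$w_{n+1}=(1-\rho\pi_n)w_n+\pi_n\psi(U_n),\qquad|w_n|\le\sigma/\rho.$$
By (3.7),
$$\Delta_nw_{n+1}=\pi_n\psi(U_n)q_n+(1-\rho\pi_n)q_nw_n-(1-\rho\pi_{n+1})q_{n+1}w_{n+1}.$$
Summation by parts now gives
$$\Gamma=t_{N+1}w_{N+1}-\sum_{n\le N}\Delta_nw_{n+1}=-\sum_{n\le N}\pi_n\psi(U_n)q_n+O(|w_{N+1}|).\tag{3.10}$$

At a good index, Step 3 gives $-\pi_n\psi(U_n)q_n\ge\sigma(|q_n|/2-M\tau d)$. By (3.8), the sum of $|q_n|$ over the other indices is at most $M(3\tau N)^{1-p}$. Hence
$$\Gamma\ge\sigma\Big(\frac{c_1}4-M\tau^{1-p}\Big)N^{1-p}-M\sigma.$$
Since $M$ does not depend on $\tau$, we may fix $\tau$ so that $M\tau^{1-p}\le c_1/8$. This proves (3.6) and the theorem. ∎

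For a given $\{\epsilon_n\}$, call $\{\delta_n\}\subset(0,1)$ *admissible* if (1.2) converges strongly to the solution of (1.1) in every Hilbert space, for all data satisfying (H1)–(H3) and all $x_1$.

**Corollary 3.3.** *Let $\{\epsilon_n\}\subset(0,1)$ satisfy $\epsilon_n\asymp n^{-s}$ with $0<s\le1$, and let $0<p<1$.*

1. *If $p>s/4$, the sequence (3.4) is admissible.*
2. *If $p<s/4$, no sequence oscillating with exponent $p$ is admissible.*
3. *If $p=s/4$ and $s<1$, the sequence (3.4) is not admissible. In particular, $o(\epsilon_n^{1/4})$ cannot be replaced by $O(\epsilon_n^{1/4})$ in (3.1).*

*Proof.* Part 1 follows from Theorem 3.1. Part 2 follows from Theorem 3.2 with $B=\operatorname{diag}(\frac13,\frac14,\frac13,\frac14,\dots)$ on $\ell^2$.

For part 3, repeat Step 1 of that proof with the same $B$ and with $A=\bar\gamma I$, where $0<\bar\gamma\le1/2$ and $\gamma$ is small enough for (H1). This replaces $\epsilon_n$ by $\bar\gamma\epsilon_n$, and $\rho$ can be chosen independently of $\bar\gamma$. Take $D=0$, $L=\rho$ and $\Psi(u)=-\mathbf i(\rho/2)\operatorname{Re}u$. The recursions (3.7) give
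$$y_n=\frac c4\Big(\frac2\rho-\frac{(-1)^n}{2-\rho}+o(1)\Big)n^{-p},\qquad q_n=-\frac c2\Big(\frac{(-1)^n}{2-\rho}+o(1)\Big)n^{-p}.$$
By (3.10), for large $N$,
$$\Gamma=\frac\rho2\sum_{n\le N}\pi_ny_nq_n+O(1)\ge c_2N^{1-2p},$$
where $c_2>0$ does not depend on $\bar\gamma$. The direct sum in Step 1 then satisfies
$$\log\|x_{N+1}\|\ge(c_*c_2^2-M\bar\gamma)N^{1-s}-\log N,$$
with $M$ also independent of $\bar\gamma$. The right side tends to infinity when $\bar\gamma$ is small. ∎

**Remark 3.4.** The bounded variation of $\lambda_{n,j}$ in (H3) is stronger than the condition $\lambda_{n+1,j}-\lambda_{n,j}\to0$ of [4]. The counterexamples use a constant weight, so they apply under either condition. Theorem 3.2 needs both parts of (1.3), and does not cover variation concentrated on a set of indices of density zero. At $p=s/4$, we have settled only the case in Corollary 3.3(3).

## 4. Applications for the Mann Iteration with Operator Weights

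In this section, we apply the preceding estimates to the scheme studied in [7],
$$x_{n+1}=x_n+\Lambda_n(Tx_n-x_n),\tag{4.1}$$
where the $\Lambda_n$ are bounded linear operators. The convergence theorem there assumes $(1+\eta_n)\Lambda_{n+1}\ge\Lambda_n$ with $\eta_n\ge0$ and $\sum\eta_n<\infty$. For strongly positive $B$, this excludes $\Lambda_n=\lambda(I-\delta_nB)$ with the sequence (3.4) for every $p\in(0,1)$. The following result admits these weights for all $p>1/4$.

**Theorem 4.1.** *Let $T:H\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Suppose that $\Lambda_n=P_n+E_n-E_{n+1}$, where the $E_n$ are bounded linear operators, the $P_n$ are self-adjoint with $\nu I\le P_n\le(1-\nu)I$ for some $\nu>0$ and all large $n$, and*
$$\sum\|P_{n+1}-P_n\|<\infty,\qquad\sum\|E_n\|^4<\infty.$$
*Then (4.1) converges weakly to a fixed point of $T$. In $\ell^2$, the assertion becomes false if the power $4$ is replaced by any larger number.*

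*Proof.* Fix $x^*\in\operatorname{Fix}(T)$. Apply Lemma 2.3 with $F_n=I-T$, $\beta=1/2$, $\epsilon_n=0$, $\omega_n=\|P_{n+1}-P_n\|$ and a fixed small $\tau$. For large $n$, the numbers $a_n=1+\Phi_n$ satisfy $a_n\ge X_n^2/4$ and
$$a_{n+1}\le\big(1+M(\tau^{-2}d_n^4+\omega_n)\big)a_n-\frac\nu2\|x_n-Tx_n\|^2.$$
Thus $\{a_n\}$ converges, $\{x_n\}$ is bounded, and $x_n-Tx_n\to0$. With $Q=\lim P_n^{-1}$, it follows that $\langle Q(x_n-x^*),x_n-x^*\rangle$ converges for every fixed point $x^*$. All weak cluster points are fixed points, by Lemma 2.1. Opial's lemma [13], in the equivalent inner product defined by $Q$, gives weak convergence.

Now let $q>4$ and choose $p\in(1/q,1/4)$. Take $\lambda\in(0,1)$, the sequence (3.4), and the operator $B$ from the proof of Corollary 3.3. Put $P_n=\lambda(I-\bar\delta_nB)$ and $E_n=\lambda e_nB$. The hypotheses on $P_n$ hold, and $\sum\|E_n\|^q<\infty$. The iteration (4.1) is the scheme of Theorem 3.2 with $\epsilon_n=0$. It therefore has an unbounded orbit for some nonexpansive $T$ with $T0=0$. ∎
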